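\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newcommand{\abs}[1]{\left\lvert #1 \right\rvert}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\newcommand{\Rad}{\textsc{Rad}}

\title{A Riemann sum approach to RAD universality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep mixture models such as \Rad{} simplify a distribution by folding its
domain. Dinh, Sohl-Dickstein, Larochelle, and Pascanu showed that folds with
three linear pieces can bring any strictly positive $\mathcal C^1$ density on
an interval arbitrarily close to the uniform density in the supremum norm.
Their proof tracks the derivative of the density from layer to layer. We give a
proof that needs no such estimate, by adapting a classical observation from
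ergodic theory: up to normalization, every value of the folded density is a
Riemann sum for the total mass. The theorem then follows from the definition of
the integral, and holds for every Riemann integrable density.
\end{abstract}

\section{Introduction}

Flow based models describe a data distribution through a map that makes it
simple,
\[
x \sim p_X, \qquad z = F(x).
\]
Usually $F$ is a bijection. In the \emph{Real and Discrete} (\Rad) models of
\citet{dinh2019}, it is a composition of continuous, piecewise invertible
\emph{folds}, and a \emph{gating network} chooses among the preimages at
sampling time. The main theorem of that paper says that, for any strictly
positive $\mathcal C^1$ density on $[-1,1]$ and any $\epsilon>0$, some finite
composition of surjections of $[-1,1]$, each with three linear pieces, produces
a density at uniform distance less than $\epsilon$ from $1/2$.

Its proof treats the flatness and the level of the folded density separately.
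For flatness, it bounds $p_X'$ by the extreme value theorem and shows that each
fold divides the bound by three. For the level, it uses Rolle's theorem to find
a point where the folded density equals $1/2$. The mean value inequality then
combines the two facts. The argument is short, but it is organized around a
derivative that plays no part in the conclusion.

Another way to explain why a distribution becomes uniform goes back to the
analysis of roulette by \citet{poincare1912} \citep[see also][]{mises1938}: an
outcome that takes the same share of every small cell has a probability that
hardly depends on the initial density. The closest precedent for our proof is
in \citet[Chapter~4]{lasota1994}. For the discontinuous map
$x\mapsto rx \bmod 1$, they derive a closed formula for the density after $N$
steps and recognize it as a Riemann sum. Nonlinear expanding maps call for more
work, such as the equicontinuity argument of \citet{oneil2026}.

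In this paper we apply the Riemann sum argument to the continuous folds of
\Rad. This removes all four analytic steps above, together with the assumptions
of smoothness and positivity. The idea is classical and we do not claim it as
new. Relative to the computation of Lasota and Mackey, the only further saving
is that we need no closed formula: we never locate a preimage or determine the
orientation of a piece.

\section{Model definition}

Let $X$ have density $p_X$ on $I=[-1,1]$. The uniform density on $I$ is the
constant $1/2$, and $\abs{A}$ denotes the length of an interval $A$.

\subsection{Folding}

We use the same fold as \citet{dinh2019},
\begin{equation}
f(x)=
\begin{cases}
3x+2, & -1\le x\le -\tfrac13,\\
-3x,  & -\tfrac13\le x\le \tfrac13,\\
3x-2, & \phantom{-}\tfrac13\le x\le 1.
\end{cases}
\label{eq:fold}
\end{equation}
It is a continuous surjection with three linear pieces, and it maps each third
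of $I$ affinely onto $I$. We write $f^N$ for the composition of $N$ copies of
$f$. Such compositions are a familiar way to produce exponentially many linear
pieces \citep{montufar2014,telgarsky2016}, and have also been used to transport
distributions \citep{bailey2018,perekrestenko2020}.

\subsection{Change of variable formula}

Suppose that $I$ is cut into finitely many intervals $A_k$, overlapping only at
endpoints, and that $F$ maps each of them affinely onto $I$. Let $x_k(z)$ be
the point of $A_k$ sent to $z$. The map $x_k$ has slope $\pm\abs{A_k}/2$, so for
every Borel set $B\subseteq I$,
\[
\Pr\big(F(X)\in B\big)
=\sum_k\int_{x_k(B)}p_X(x)\,dx
=\int_B\sum_k\frac{\abs{A_k}}{2}\,p_X\big(x_k(z)\big)\,dz .
\]
This is the usual change of variable formula, which we write as
\begin{equation}
2\,p_{F(X)}(z)=\sum_k \abs{A_k}\,p_X\big(x_k(z)\big),
\qquad x_k(z)\in A_k .
\label{eq:change}
\end{equation}
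We always use this version of the density of $F(X)$. It is defined at every
$z\in I$, and is continuous whenever $p_X$ is.

\section{Flattening the density}

\subsection{Universal approximation}

The right side of \eqref{eq:change} evaluates $p_X$ once in each interval and
weights the value by the length of that interval. It is a Riemann sum, and
changing $z$ only moves its sample points.

\begin{theorem}
\label{thm:main}
Let $p_X$ be a Riemann integrable density on $[-1,1]$ and let $\epsilon>0$. For
all sufficiently large $N$,
\[
\norm{p_{f^N(X)}-\tfrac12}_\infty<\epsilon .
\]
\end{theorem}

\begin{proof}
If a map sends an interval affinely onto $I$, then following it by $f$ sends
each third of that interval affinely onto $I$. Starting from the identity, we
see that $f^N$ sends each of the $3^N$ equal subintervals of $I$ affinely onto
$I$.

By \eqref{eq:change}, each value $2\,p_{f^N(X)}(z)$ is therefore a Riemann sum
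of mesh $2\cdot3^{-N}$ for $\int_I p_X=1$. By the definition of the integral,
all Riemann sums of small enough mesh lie within $\epsilon$ of $1$, whatever
their sample points. Hence, for large $N$, we have
$\lvert p_{f^N(X)}(z)-\frac12\rvert\le\epsilon/2$ for all $z\in I$.
\end{proof}

Every $\mathcal C^1$ density on $I$ is Riemann integrable. Taking all $N$
surjections equal to \eqref{eq:fold} thus gives the theorem of
\citet{dinh2019} in full. The next two subsections record consequences of
\eqref{eq:change} and are not needed for that result.

\subsection{Depth}

The original proof also supplies a sufficient depth, namely
$3^N\ge 2\norm{p_X'}_\infty/\epsilon$. No quantitative information is lost by
using Riemann sums. If $p_X$ is $L$-Lipschitz, subtracting
$1=\sum_k\int_{A_k}p_X$ from \eqref{eq:change} gives
\begin{equation}
\abs{2\,p_{F(X)}(z)-1}
\le\sum_k\int_{A_k}L\abs{x_k(z)-x}\,dx
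\le\frac L2\sum_k\abs{A_k}^2 .
\label{eq:error}
\end{equation}
For $F=f^N$, the last sum equals $4\cdot 3^{-N}$, and so
\begin{equation}
\norm{p_{f^N(X)}-\tfrac12}_\infty\le L\,3^{-N}.
\label{eq:rate}
\end{equation}
In the $\mathcal C^1$ case it therefore suffices that
$3^N>\norm{p_X'}_\infty/\epsilon$. This computation also verifies directly, for
that case, the convergence of Riemann sums used in Theorem~\ref{thm:main}.

The constant in \eqref{eq:rate} is optimal. For $0<L<3^N/2$, the function
$p_X=\frac12+L\,3^{-N}f^N$ is positive and $L$-Lipschitz, and it integrates to
$1$ because $f^N$ is odd. By \eqref{eq:change}, its folded density is
$\frac12+L\,3^{-N}z$, which attains the bound at $z=1$.

Equal pieces are only a convenience. A general normalized \Rad{} fold maps
three intervals of arbitrary lengths affinely onto $I$, and composing with it
cuts each $A_k$ into three parts in those proportions. Thus \eqref{eq:change}
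and \eqref{eq:error} apply to any composition of such folds. The proof of
Theorem~\ref{thm:main} goes through for any sequence of them along which
$\max_k\abs{A_k}\to0$.

\subsection{Gating}

The same Riemann sum measures the error of the generative model. Assume here
that $p_X>0$, and let $p_n$ be the density of $f^n(X)$. The exact gate at layer
$n$ sends $z$ to its preimage $y$ on a given piece with probability
$p_{n-1}(y)/\big(3p_n(z)\big)$. Draw $z$ uniformly and unfold it through these
$N$ gates. Each layer multiplies the density by its gating probability and by
the Jacobian factor $3$. Away from the finitely many breakpoints, the resulting
density is
\[
\hat p(x)
=\frac12\prod_{n=1}^{N}\frac{p_{n-1}\big(f^{n-1}(x)\big)}{p_n\big(f^n(x)\big)}
=\frac{p_X(x)}{2\,p_N\big(f^N(x)\big)} .
\]
The likelihood ratio $p_X(x)/\hat p(x)$ is exactly the Riemann sum
\eqref{eq:change} at $z=f^N(x)$. With exact gates, it therefore tends to $1$
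uniformly under the hypothesis of Theorem~\ref{thm:main}.

\section{Conclusion}

We derived the universal approximation theorem for \Rad{} by reading the change
of variable formula as a Riemann sum. Each fold refines the partition, and the
latent variable selects the sample points. The folded density converges
uniformly because the convergence of Riemann sums does not depend on those
points.

\end{document}
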